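\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\usepackage{hyperref}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathrm T}}

\begin{document}

\begin{frontmatter}

\title{Multi-market Oligopoly of Unequal Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Cournot firms that divide arbitrary capacities among markets with concave revenues.
With a common separable convex cost, we prove that the pure-strategy Nash equilibrium (NE) is unique,
and it remains so if each firm adds its own convex cost of total output.
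With firm-specific separable costs, uniqueness is guaranteed exactly when
there are at most two firms, at most two markets, or demand curvature is at most $3/2$.
For identical firms, the NE is globally asymptotically stable under gradient adjustment for every smooth convex cost.
For firms of three different sizes it can be unstable, even without costs.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Firms that serve several markets link those markets through their costs and capacities \cite{Bulow1985}.
In a single market, concave industry revenue and convex costs suffice for a unique Cournot equilibrium,
however much the firms differ; see Murphy et al.\ \cite{Murphy1982} and also \cite{vonMouche2015}.
Zhang and Ghanem \cite{Zhang2020} obtained uniqueness under concave revenue in any number of markets,
provided that all firms have the same capacity and the same cost.
Their equilibrium is symmetric and maximizes a potential function.
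If the cost is quadratic, they also showed that it is globally stable under gradient adjustment.

For unequal firms in several markets, the available theorems ask more of demand.
It is convenient to compare them by the curvature $-sp''(s)/p'(s)$ of the price function $p$,
which is at most $2$ exactly when revenue is concave.
Linear demand, of curvature $0$, is treated in \cite{Laye2008,Caldentey2024}.
Concave demand, of curvature at most $0$, is treated in \cite{Bimpikis2019,Alsabah2021}.
Harks \cite{Harks2026b} recently proved uniqueness for firm-specific concave demands and arbitrary polymatroid constraints,
in the language of congestion games.
The parallel-link theorem of Orda et al.\ \cite{Orda1993} needs a firm's marginal revenue to fall when its rivals expand,
which corresponds to curvature below $1$.
Another route is the monotonicity condition of Rosen \cite{Rosen1965}.
It allows arbitrary convex costs and constraints, but with $n$ firms it bounds curvature from below by $-2(n+1)/(n-1)$;
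see Harks \cite{Harks2026a} and \cite[Lemma 3.3]{Hajiaghayi2026}.
Simple revenues escape all of these conditions.
For example, $u(s)=s(1+s^d)^{-1/d}$ is a smooth version of $\min\{s,1\}$,
the revenue of $s$ taxis on a street with one unit of demand.
It is strictly concave, and its curvature runs over the whole interval $(1-d,2)$.

In this paper we remove the equal-capacity hypothesis of \cite{Zhang2020} without restricting revenue any further.
We prove uniqueness for all capacities if the cost is common and separable,
and we show that separability cannot be dropped.
For firm-specific separable costs we find the exact boundary:
uniqueness always holds with two firms, with two markets, or with curvature at most $3/2$, and it can fail in all other cases.
The bound $3/2$ also covers polymatroid constraints, which extends \cite{Harks2026b}.
On the dynamic side, we extend the stability theorem of \cite{Zhang2020} from quadratic to convex costs,
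and we show that it does not survive unequal capacities.

Several of our tools have earlier sources.
Comparing the multipliers of two equilibria goes back to \cite{Orda1993},
and multipliers are also used as coordinates in \cite{Alsabah2021,Hajiaghayi2026,Ghosh2026}.
Comparing market shares is standard in a single market or contest \cite{Cornes2005}.
A bound on shares appears in the study of best-response dynamics by Ghosh \cite{Ghosh2026},
who proves convergence in certain Trading Post games when no share exceeds $3/4$ at some equilibrium.
What we add is a count of how much demand the majority holders of different markets can pass between them.

Section~\ref{sec:game} sets up the game.
Section~\ref{sec:equilibrium} proves the uniqueness theorems.
Section~\ref{sec:stability} treats gradient adjustment.
Section~\ref{sec:multiple} constructs games with several equilibria and concludes.

\section{Game Setup}
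\label{sec:game}

We keep the conventions of \cite{Zhang2020} where possible.
Subscripts $i,j,l$ refer to firms and $x,y,w$ to markets.
Vectors are bold, and $\bv(U)=\sum_{x\in U}v_x$.

\emph{Player strategy.}
The firms are $N=\{1,\dots,n\}$ and the markets are $E=\{1,\dots,m\}$.
Firm $i$ has capacity $k_i>0$ and chooses $\bs_i=(s_{ix})_{x\in E}$ in
\[
  S_i=\{\bv\in\mathbb{R}^m_{\ge0}:\bv(E)=k_i\}.
\]
We write $\bS=(\bs_i)_{i\in N}$ for a profile, $s_x=\sum_i s_{ix}$ for the total in market $x$, and $K=\sum_ik_i$.

\emph{Revenue and payoff.}
Market $x$ yields revenue $u_x(s_x)$, where $u_x:[0,K]\to\mathbb{R}$ and $u_x(0)=0$.
Its price is $p_x(s)=u_x(s)/s$, with $p_x(0)=u_x'(0)$.
Firm $i$ has cost function $c_i$ and payoff
\[
  \pi_i(\bS)=\sum_{x\in E}p_x(s_x)s_{ix}-c_i(\bs_i).
\]
Adding one constant to all prices, or to all marginal costs of a firm, changes payoffs only by constants.
So we need no sign conditions, and all our examples can be shifted to have positive prices and increasing costs.

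The following assumption is in force throughout. It is that of \cite{Zhang2020}, with costs allowed to differ.

\begin{assumption}
\label{ass:basic}
Each $u_x$ is concave and differentiable on $[0,K]$.
Each $c_i$ is convex and continuously differentiable.
Either at most one $u_x$ fails to be strictly concave, or every $c_i$ is strictly convex on $S_i$.
\end{assumption}

We call this game $\mathcal{G}$. Equilibria are in pure strategies.

\emph{Auxiliary functions.}
Let $a_x(s)=-p_x'(s)$ for $s>0$.
A firm that holds $v$ out of a total $s$ has marginal revenue
\begin{equation}
  \label{eq:mr}
  r_x(v,s)=p_x(s)-a_x(s)v=\Big(1-\frac vs\Big)p_x(s)+\frac vs\,u_x'(s).
\end{equation}
We read $a_x(0)\cdot0$ as $0$. Then $r_x$ is continuous on $0\le v\le s\le K$.
The marginal payoff vector $\bF_i(\bS)$ has entries
$F_{ix}(\bS)=r_x(s_{ix},s_x)-\partial_xc_i(\bs_i)$.

\emph{Curvature.}
Market $x$ has \emph{curvature at most $\rho$} if $s^\rho a_x(s)$ is non-decreasing on $(0,K]$.
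For smooth decreasing prices this means $-sp_x''/p_x'\le\rho$.
By concavity, $s^2a_x(s)=u_x(s)-su_x'(s)$ is non-negative and non-decreasing,
so every market has curvature at most $2$.
It follows that if $a_x(t)=0$ for some $t>0$, then $p_x$ is constant on $[0,t]$ and $u_x$ is not strictly concave.
Conversely, $u_x$ is strictly concave if $a_x$ is continuous and $s^2a_x(s)$ is strictly increasing.
The value $3/2$ is the curvature of the revenue $\sqrt s$.

\emph{Separable costs.}
The next assumption is made only where stated.

\begin{assumption}
\label{ass:sep}
$c_i(\bv)=\sum_xc_{ix}(v_x)$, where each $c_{ix}$ is convex and differentiable on $[0,k_i]$.
\end{assumption}

This covers idle capacity and a convex production cost $C_i$ of total output.
To model them, add a market $0$ with $u_0\equiv0$ and $c_{i0}(v)=C_i(k_i-v)$.

\section{Equilibrium}
\label{sec:equilibrium}

We reach the main theorem through three propositions.
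The idea is as follows.
When a market grows, a firm can expand there without lowering its marginal revenue only if it holds a majority,
and even then it supplies only part of the growth.
Two distinct equilibria need two such firms, one in each equilibrium, whose parts add up to at least one.
Each hypothesis of the theorem rules out such a pair.

\begin{proposition}
\label{prop:exist}
$\mathcal{G}$ has an NE. A profile $\bS$ is an NE if and only if
\begin{equation}
  \label{eq:vi}
  \bF_i(\bS)\cdot(\bv-\bs_i)\le0\qquad\text{for all } i\in N,\ \bv\in S_i.
\end{equation}
Equivalently, there are numbers $\nu_i$ with
\begin{equation}
  \label{eq:kkt}
  F_{ix}(\bS)\le\nu_i,\qquad\text{with equality if } s_{ix}>0.
\end{equation}
\end{proposition}

\begin{proof}
Both $p_x$ and $u_x'$ are non-increasing, and $u_x'\le p_x$.
When a firm expands against fixed rivals, the total $s$ rises and its share $v/s$ does not fall.
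By \eqref{eq:mr}, its marginal revenue does not rise.
Hence $\pi_i$ is concave in $\bs_i$, and the first-order conditions \eqref{eq:vi} and \eqref{eq:kkt} characterize best responses.
A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy,
has an NE \cite{Rosen1965}.
\end{proof}

The second proposition concerns one market, whose subscript we omit.

\begin{proposition}
\label{prop:market}
Let the market have curvature at most $\rho\in(1,2]$.
Let $0\le v\le s<t\le K$ and $v<v'\le t$, and suppose $r(v',t)\ge r(v,s)$.
Then one of the following holds:
\begin{enumerate}
\item[(i)] $p$ is constant on $[0,t]$;
\item[(ii)] $v=s$, $v'=t$ and $u'(s)=u'(t)$;
\item[(iii)] $s>0$, $a(s)>0$ and $\dfrac{v'-v}{t-s}<\rho\,\dfrac vs-1$.
\end{enumerate}
In cases (i) and (ii), $u$ is not strictly concave and $r(v',t)=r(v,s)$.
\end{proposition}

\begin{proof}
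The hypothesis reads
\[
  a(t)v'+\int_s^ta(\theta)\,\mathrm{d}\theta\le a(s)v.
\]
If the right side is zero, then $a(t)=0$ and (i) holds.
Otherwise $s>0$ and $a(s)>0$.
Put $\tau=t/s>1$ and $\sigma=v/s$.
Since $a(\theta)\ge a(s)(s/\theta)^\rho$ for $\theta\ge s$, we get
\[
  \frac{v'}{s}\le\tau^\rho\Big(\sigma-\int_1^\tau\theta^{-\rho}\,\mathrm{d}\theta\Big)
  =\frac{\tau}{\rho-1}-\Big(\frac1{\rho-1}-\sigma\Big)\tau^\rho=:h(\tau).
\]
Here $h(1)=\sigma$ and $h'(1)=\rho\sigma-1$.
Unless $\rho=2$ and $\sigma=1$, the function $h$ is strictly concave.
Then $h(\tau)<\sigma+(\rho\sigma-1)(\tau-1)$, which gives (iii).
If $\rho=2$ and $\sigma=1$, then (iii) holds whenever $v'<t$.
If instead $v'=t$, the hypothesis says $u'(t)\ge u'(s)$, and concavity gives (ii).
The last statement follows from \eqref{eq:mr}.
\end{proof}

Now consider two equilibria $\bS$ and $\bT$, with multipliers $\nu_l$ and $\mu_l$ in \eqref{eq:kkt}. Write
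\[
  z_{lw}=t_{lw}-s_{lw},\quad z_w=t_w-s_w,\quad
  \Delta r_{lw}=r_w(t_{lw},t_w)-r_w(s_{lw},s_w),\quad \delta_l=\mu_l-\nu_l.
\]

\begin{proposition}
\label{prop:pair}
Let Assumption~\ref{ass:sep} hold, and let all markets have curvature at most $\rho\in(1,2]$.
If $\bS\ne\bT$, then there are firms $i,j$ with $\delta_i>0>\delta_j$
and markets $x,y$ with $z_x>0>z_y$, $a_x(s_x)>0$ and $a_y(t_y)>0$,
such that $\kappa_+=z_{ix}/z_x$ and $\kappa_-=z_{jy}/z_y$ satisfy
\begin{equation}
  \label{eq:pair}
  0<\kappa_+<\rho\,\frac{s_{ix}}{s_x}-1,\qquad
  0<\kappa_-<\rho\,\frac{t_{jy}}{t_y}-1,\qquad
  \kappa_++\kappa_-\ge1.
\end{equation}
\end{proposition}

\begin{proof}
Put $\delta_{lw}=\delta_l$ for every $w$. These numbers have two properties:
\begin{gather}
  z_{lw}\,\delta_{lw}\le z_{lw}\,\Delta r_{lw}\qquad\text{for all } l,w, \label{eq:P1}\\
  \sum_{w:\,\delta_{lw}>0}z_{lw}\ \ge\ 0\ \ge\sum_{w:\,\delta_{lw}<0}z_{lw}\qquad\text{for all } l. \label{eq:P2}
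\end{gather}
Indeed, if $z_{lw}>0$ then $t_{lw}>0$, so \eqref{eq:kkt} and convexity of $c_{lw}$ give
$\delta_l\le F_{lw}(\bT)-F_{lw}(\bS)\le\Delta r_{lw}$.
The case $z_{lw}<0$ is symmetric.
Both sums in \eqref{eq:P2} are zero, because $\bz_l(E)=0$.
From here on we use only \eqref{eq:vi}, \eqref{eq:P1}, \eqref{eq:P2} and $\bz_l(E)=0$.

\emph{Inert markets.}
Call $w$ \emph{inert} if $z_{lw}=0$ for all $l$,
or if $u_w$ is not strictly concave and $z_{lw}\Delta r_{lw}=0$ for all $l$.
We claim that some market is not inert. Suppose all are.
If at most one revenue fails to be strictly concave, then $\bz_l$ vanishes outside one market, so $\bz_l=0$.
If the costs are strictly convex, then \eqref{eq:vi} at $\bS$ and at $\bT$ gives
\[
  0\le(\bF_l(\bT)-\bF_l(\bS))\cdot\bz_l=-(\nabla c_l(\bt_l)-\nabla c_l(\bs_l))\cdot\bz_l,
\]
and again $\bz_l=0$. Both conclusions contradict $\bS\ne\bT$.

\emph{Exceptional firms.}
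Let $w$ be a non-inert market with $z_w>0$.
Call firm $l$ \emph{exceptional} in $w$ if $z_{lw}>0$ and $\delta_{lw}\ge0$.
Then $\Delta r_{lw}\ge0$ by \eqref{eq:P1}, so Proposition~\ref{prop:market} applies.
Its cases (i) and (ii) would make $w$ inert. Therefore $a_w(s_w)>0$ and
\[
  0<\frac{z_{lw}}{z_w}<\rho\,\frac{s_{lw}}{s_w}-1\le1.
\]
In particular $s_{lw}>s_w/2$, so $w$ has at most one exceptional firm.
In a non-inert market with $z_w<0$, call $l$ exceptional if $z_{lw}<0$ and $\delta_{lw}\le0$.
The same conclusions hold there with $\bT$ in place of $\bS$.

Let $\kappa_+$ be the largest ratio $z_{lw}/z_w$ of an exceptional firm with $\delta_{lw}>0$,
and let $\kappa_-$ be the largest such ratio with $\delta_{lw}<0$.
An empty maximum is $0$. Both numbers lie in $[0,1)$.
It suffices to prove $\kappa_++\kappa_-\ge1$, because then both are positive and hence attained.

\emph{A weighted count.}
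Suppose $\kappa_++\kappa_-<1$, and choose $\theta$ with $\kappa_-<\theta<1-\kappa_+$. Define
\[
  \xi_{lw}=\begin{cases}\theta&\text{if }\delta_{lw}>0,\\0&\text{if }\delta_{lw}=0,\\\theta-1&\text{if }\delta_{lw}<0,\end{cases}
  \qquad X_w=\sum_l\xi_{lw}z_{lw}.
\]
By \eqref{eq:P2}, $\sum_wX_w\ge0$. We bound each $X_w$.

If $w$ is inert, \eqref{eq:P1} gives $z_{lw}\delta_{lw}\le0$ for all $l$, so $X_w\le0$.

If $w$ is not inert and $z_w=0$, then $s_w>0$.
Also $a_w(s_w)>0$, since otherwise the price is constant on $[0,s_w]$ and $w$ is inert.
Now \eqref{eq:P1} gives $z_{lw}\delta_{lw}\le-a_w(s_w)z_{lw}^2$, so $X_w<0$.

If $w$ is not inert and $z_w>0$, write
\[
  X_w=\sum_l(\xi_{lw}+1-\theta)z_{lw}-(1-\theta)z_w.
\]
The coefficient of $z_{lw}$ is $1$, $1-\theta$ or $0$, according as $\delta_{lw}$ is positive, zero or negative.
So only the exceptional firm, if there is one, contributes a positive term to the sum.
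That term is at most $\kappa_+z_w$ if $\delta_{lw}>0$, and equals $(1-\theta)z_{lw}$ if $\delta_{lw}=0$.
In both cases it is less than $(1-\theta)z_w$. Hence $X_w<0$.

If $w$ is not inert and $z_w<0$, write
\[
  X_w=\sum_l(\theta-\xi_{lw})(-z_{lw})-\theta|z_w|.
\]
The same argument with $\kappa_-<\theta$ gives $X_w<0$.

Since some market is not inert, $\sum_wX_w<0$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:unique}
Let Assumption~\ref{ass:sep} hold, and let the capacities be arbitrary.
Then $\mathcal{G}$ has a unique NE in each of the following cases.
\begin{enumerate}
\item[(a)] Costs are common: $c_{ix}=c_x$ for all $i$, in every market $x$ whose price is not constant.
\item[(b)] Costs are common per unit of capacity: $c_{ix}(v)=k_i\,c_x(v/k_i)$ for all $i,x$.
\item[(c)] $n\le2$ or $m\le2$.
\item[(d)] Every market has curvature at most $3/2$.
\item[(e)] At some NE, no firm holds more than half of any market.
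\end{enumerate}
\end{theorem}

\begin{proof}
An NE exists by Proposition~\ref{prop:exist}.
Suppose $\bS\ne\bT$ are equilibria, and take $i,j,x,y$ from Proposition~\ref{prop:pair},
with $\rho=3/2$ in case (d) and $\rho=2$ otherwise.
Then $i\ne j$ and $x\ne y$, and \eqref{eq:pair} gives
\begin{equation}
  \label{eq:majority}
  s_{ix}>s_x/2\ge s_{jx},\qquad t_{jy}>t_y/2\ge t_{iy}.
\end{equation}

(a) Let $E'$ be the set of markets with non-constant price. It contains $x$ and $y$.
Outside $E'$ we have $\Delta r_{lw}=0$, so \eqref{eq:P1} gives $z_{iw}\le0\le z_{jw}$ there.
Hence $\bz_i(E')\ge0\ge\bz_j(E')$.
By \eqref{eq:majority} and $a_x(s_x)>0$,
\[
  \nu_i=F_{ix}(\bS)<F_{jx}(\bS)\le\nu_j.
\]
If $s_{jw}>s_{iw}$ for some $w\in E'$, then $\nu_j=F_{jw}(\bS)\le F_{iw}(\bS)\le\nu_i$, which is impossible.
Thus $\bs_i(E')>\bs_j(E')$. In the same way $\bt_j(E')>\bt_i(E')$. We obtain the contradiction
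\[
  \bt_i(E')\ge\bs_i(E')>\bs_j(E')\ge\bt_j(E')>\bt_i(E').
\]

(b) Marginal costs are $c_w'(s_{lw}/k_l)$. Suppose $k_i\le k_j$.
Then $s_{ix}/k_i>s_{jx}/k_j$, and $\nu_i<\nu_j$ as in (a).
The vectors $\bs_i/k_i$ and $\bs_j/k_j$ have the same sum, so $s_{jw}/k_j>s_{iw}/k_i$ for some $w$.
Then also $s_{jw}>s_{iw}$, which gives $\nu_j\le\nu_i$.
Hence $k_i>k_j$. The same argument at $\bT$ gives $k_j>k_i$, a contradiction.

(c) Since $i\ne j$ and $x\ne y$, we have $n,m\ge2$.
If $n=2$, then $z_{jx}=(1-\kappa_+)z_x$ and $z_{iy}=(1-\kappa_-)z_y$.
If $m=2$, then $z_{ly}=-z_{lx}$ for all $l$, so $z_{jx}=\kappa_-z_x$ and $z_{iy}=\kappa_+z_y$.
In either case both firms expand in $x$, together by at least $z_x$,
and both contract in $y$, together by at least $|z_y|$.
Exchanging $\bS$ with $\bT$ and $(i,x)$ with $(j,y)$ if necessary, assume $\delta_i+\delta_j\ge0$.
Then $\Delta r_{ix}+\Delta r_{jx}\ge0$ by \eqref{eq:P1}.
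Merge the two firms in market $x$, putting $v=s_{ix}+s_{jx}$ and $v'=t_{ix}+t_{jx}$. Since $a_x(s_x)>0$,
\[
  r_x(v',t_x)-r_x(v,s_x)=\Delta r_{ix}+\Delta r_{jx}+p_x(s_x)-p_x(t_x)>0.
\]
So case (iii) of Proposition~\ref{prop:market} holds and $v'-v<z_x$, a contradiction.

(d) By \eqref{eq:pair}, both $\kappa_+$ and $\kappa_-$ are below $1/2$, yet their sum is at least $1$.

(e) Take $\bS$ to be the given NE. This contradicts \eqref{eq:majority}.
\end{proof}

Case (a) places no condition on the idle market of Section~\ref{sec:game}.
So suppose revenues are strictly concave, and firm $i$ chooses any $\bv\ge0$ with $\bv(E)\le k_i$
at cost $C_i(\bv(E))+\sum_xc_x(v_x)$.
Then the NE is unique for all capacities and all differentiable convex $C_i$ and $c_x$.
Case (b) describes fleets formed by pooling identical drivers.

When $c_{ix}=c_x$ in all markets, an ordering takes the place of symmetry:
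at the NE, $k_i\ge k_j$ implies $\bs_i\ge\bs_j$.
For linear demand and for parallel links, compare \cite{Caldentey2024,Orda1993}.
To prove it, suppose $s_{jx}>s_{ix}$. Then $s_{iy}>s_{jy}$ for some $y$, and
\[
  \nu_j=F_{jx}\le F_{ix}\le\nu_i=F_{iy}\le F_{jy}\le\nu_j.
\]
Equality throughout forces $a_x(s_x)=a_y(s_y)=0$.
It also forces $c_x$ to be affine on $[s_{ix},s_{jx}]$ and $c_y$ to be affine on $[s_{jy},s_{iy}]$.
This violates both alternatives in Assumption~\ref{ass:basic}.

Case (d) holds for much richer constraints.
Let $f_i:2^E\to\mathbb{R}_{\ge0}$ be non-decreasing and submodular, with $f_i(\emptyset)=0$ and $f_i(E)=k_i$.
Its \emph{base polytope} is
\[
  B(f_i)=\{\bv\ge0:\ \bv(E)=k_i,\ \bv(U)\le f_i(U)\text{ for all }U\subseteq E\}.
\]
Such sets describe restricted market access, and caps on markets or on nested regions.

\begin{theorem}
\label{thm:poly}
Let $S_i=B(f_i)$, let Assumption~\ref{ass:sep} hold, and let every market have curvature at most $3/2$.
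Then the NE is unique.
The same is true with firm-specific prices $p_{ix}$,
if each has curvature at most $3/2$ and each $sp_{ix}(s)$ is differentiable and strictly concave.
\end{theorem}

\begin{proof}
Existence and \eqref{eq:vi} follow as in Proposition~\ref{prop:exist}.
Given equilibria $\bS\ne\bT$, put $\delta_{lw}=F_{lw}(\bT)-F_{lw}(\bS)$.
Convexity of $c_{lw}$ gives \eqref{eq:P1}.
For \eqref{eq:P2} we use two standard facts \cite{Fujishige2005}.
Every non-empty face of a base polytope is a base polytope of a submodular function.
A point that maximizes a linear function over a base polytope also maximizes $\bv(U)$
for every upper level set $U$ of the coefficients.

Fix $l$, and write $\boldsymbol\delta=(\delta_{lw})_w$ and $U=\{w:\delta_{lw}>0\}$.
On any face of $S_l$, the maximizers of $\boldsymbol\delta\cdot\bv$ therefore maximize $\bv(U)$.
The minimizers maximize $\bv(E\setminus U)$, and so minimize $\bv(U)$.
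Let $G_\theta$ be the face of $S_l$ on which $(\bF_l(\bS)+\theta\boldsymbol\delta)\cdot\bv$ is largest.
By \eqref{eq:vi}, $\bs_l\in G_0$ and $\bt_l\in G_1$.
There are breakpoints $0=\theta_0<\dots<\theta_q=1$ such that $G_\theta$ is constant on each $(\theta_{h-1},\theta_h)$.
On this interval, $G_\theta$ is the set of maximizers of $\boldsymbol\delta\cdot\bv$ on $G_{\theta_{h-1}}$,
and also the set of its minimizers on $G_{\theta_h}$. Hence
\[
  \max_{G_{\theta_{h-1}}}\bv(U)=\min_{G_{\theta_h}}\bv(U),\qquad h=1,\dots,q.
\]
Chaining these equalities gives $\bs_l(U)\le\bt_l(U)$, the first half of \eqref{eq:P2}.
Exchanging $\bS$ and $\bT$ gives the second half.

The proof of Proposition~\ref{prop:pair} now yields $\kappa_++\kappa_-\ge1$ with $\kappa_\pm<1/2$, a contradiction.
With firm-specific prices, call a market inert only if no firm moves in it,
and apply Proposition~\ref{prop:market} to each firm's own price.
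Strict concavity excludes its cases (i) and (ii), and the rest of the proof is unchanged.
\end{proof}

A strictly increasing, convex, continuously differentiable latency is the negative of a price with curvature at most $0$.
Thus Theorem~\ref{thm:poly} contains \cite[Theorem 4.1]{Harks2026b}.

\section{Stability and Learning}
\label{sec:stability}

We now ask whether myopic firms find the equilibrium.
In the gradient adjustment process \cite{Arrow1960},
\begin{equation}
  \label{eq:gradient}
  \dot\bs_i=P_{T(\bs_i)}\bF_i(\bS),\qquad i\in N,
\end{equation}
where $P_{T(\bs_i)}$ is the projection onto the tangent cone of the simplex $S_i$ at $\bs_i$.
A solution is an absolutely continuous feasible path that satisfies \eqref{eq:gradient} almost everywhere.
For a continuous field on a compact convex set, solutions exist for all time from every initial point \cite{Cornet1983}.

Suppose first that all firms have the same capacity and the same cost $c$, which need not be separable.
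By \cite[Proposition 4 and Theorem 1]{Zhang2020}, the function
\[
  \Phi(\bs)=\sum_x\Big[\Big(1-\frac1n\Big)\int_0^{s_x}p_x(\theta)\,\mathrm{d}\theta+\frac1n u_x(s_x)\Big]-nc(\bs/n)
\]
of the aggregate $\bs=\sum_i\bs_i$ is strictly concave.
Moreover, in the unique NE $\bS^*$ each firm plays $\bs^*/n$, where $\bs^*$ maximizes $\Phi$.
We borrow from \cite{Zhang2020} the idea of tracking the distance between firms.
Instead of adding it to $-\Phi$, we let it decay first. This removes the need for a quadratic cost.

\begin{theorem}
\label{thm:stable}
If all firms have the same capacity and the same cost, then $\bS^*$ is globally asymptotically stable under \eqref{eq:gradient}.
\end{theorem}

\begin{proof}
The vector $\bF_i-\dot\bs_i$ lies in the normal cone of $S_i$ at $\bs_i$.
So at almost all times, on the boundary as well as in the interior,
\begin{equation}
  \label{eq:normal}
  \dot\bs_i\cdot(\bs_i-\bv)\le\bF_i(\bS)\cdot(\bs_i-\bv)\qquad\text{for all }\bv\in S_i.
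\end{equation}
Let $R=\frac12\sum_{i<j}\|\bs_i-\bs_j\|^2$.
The strategy sets coincide, so we may take $\bv=\bs_j$ in \eqref{eq:normal}. This gives $\dot R\le-W(\bS)$, where
\begin{align*}
  W(\bS)&=-\sum_{i<j}(\bF_i-\bF_j)\cdot(\bs_i-\bs_j)\\
  &=\sum_{i<j}\Big[\sum_xa_x(s_x)(s_{ix}-s_{jx})^2+(\nabla c(\bs_i)-\nabla c(\bs_j))\cdot(\bs_i-\bs_j)\Big].
\end{align*}
The function $W$ is continuous and non-negative.
Distinct strategies differ in at least two markets, so Assumption~\ref{ass:basic} makes $W$ positive wherever $R>0$.
By compactness, for each $\eta>0$ every solution enters $\{R\le\eta\}$ in bounded time and stays there.

Next let $V=\frac12\|\bS-\bS^*\|^2$.
By \eqref{eq:normal}, $\dot V\le H(\bS):=\sum_i\bF_i(\bS)\cdot(\bs_i-\bs_i^*)$, and $H$ is continuous.
At a symmetric profile $\bF_i=\nabla\Phi(\bs)$. If that profile is not $\bS^*$, then
\[
  H(\bS)=\nabla\Phi(\bs)\cdot(\bs-\bs^*)\le\Phi(\bs)-\Phi(\bs^*)<0.
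\]
Given $\varepsilon>0$, compactness therefore yields $\eta,\gamma>0$ such that $H\le-\gamma$ on $\{R\le\eta,\ V\ge\varepsilon\}$.
The set $\{R\le\eta,\ V\le\varepsilon\}$ is then a forward invariant neighborhood of $\bS^*$,
and every solution enters it in bounded time.
As $\varepsilon$ is arbitrary, $\bS^*$ is stable and globally attracting.
\end{proof}

Unlike uniqueness, stability does depend on equal capacity.
Failures of convergence are known for continuous best-response dynamics on parallel links with user-specific delays \cite{Ghosh2026}.
In the next result the firms face the same prices, adjust at the same speed, and differ only in size.

\begin{theorem}
\label{thm:unstable}
There is a game with zero costs, smooth strictly decreasing concave prices, and three capacity levels,
whose unique NE is unstable under \eqref{eq:gradient}.
\end{theorem}

\begin{proof}
\emph{A family of games.}
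Take three groups of firms $g=1,2,3$, of sizes $(n_1,n_2,n_3)=(1,L,L^2)$, and put $\nu_g=g-1$.
We specify a market by numbers $P>0$, $a>0$ and $b\ge0$, with $P\notin\{1,2\}$.
Each firm of group $g$ places $q_g=\max\{P-\nu_g,0\}/a$ in it, for a total of $s^*=\sum_gn_gq_g$.
The price is defined by
\[
  p(s^*)=P,\qquad p'(s)=-a\exp\big(b(s-s^*)/a\big).
\]
Call group $g$ active if $P>\nu_g$.
Its firms then have marginal payoff $\nu_g$, while the firms of an inactive group have marginal payoff $P<\nu_g$.

Take any finite list of such markets, at least one with $P>2$,
and let each firm's capacity be the sum of its allocations.
The resulting profile satisfies \eqref{eq:kkt}, so it is the unique NE by Theorem~\ref{thm:unique}(a).
The inequalities for inactive groups are strict.
Hence, near the NE, the face of the strategy space that contains it in its relative interior is invariant.
On this face, \eqref{eq:gradient} is a smooth equation:
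each firm subtracts from its active marginal payoffs their mean.

\emph{Linearization.}
Consider perturbations within this face that treat the firms of each group alike.
Let $\boldsymbol\zeta_x$ list the perturbations of the totals of the active groups in market $x$.
The linearized equation is
\[
  \dot{\boldsymbol\zeta}_x=-(a_xI+\boldsymbol\gamma_x\one\tr)\boldsymbol\zeta_x+\mathbf{Y},
  \qquad\gamma_{gx}=n_g(a_x+b_xq_{gx}).
\]
Here $\mathbf{Y}\in\mathbb{R}^3$ is determined by $\sum_x\dot\zeta_{gx}=0$, and is restricted to the active groups in each equation.
For $\operatorname{Re}\lambda>0$ define
\[
  M_x(\lambda)=\big((\lambda+a_x)I+\boldsymbol\gamma_x\one\tr\big)^{-1}
  =\frac1{\lambda+a_x}\Big(I-\frac{\boldsymbol\gamma_x\one\tr}{\lambda+a_x+\one\tr\boldsymbol\gamma_x}\Big),
\]
padded with zeros to size $3\times3$.
Suppose $\sum_xM_x(\lambda)\mathbf{Y}=0$ for some complex $\mathbf{Y}\ne0$.
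Then $\boldsymbol\zeta_x=M_x(\lambda)\mathbf{Y}$ respects the capacities and is an eigenvector with eigenvalue $\lambda$.
It is non-zero, because $M_x$ is invertible in a market with $P>2$.
So it suffices to make $\det\sum_xM_x(\lambda)$ vanish somewhere in the open right half-plane.

\emph{Five kinds of market.}
All limits below are locally uniform on that half-plane.
As $b\to\infty$, the active block of $M$ tends to $(I-\boldsymbol\sigma\one\tr)/(\lambda+a)$,
where $\sigma_g=n_gq_g/s^*$ are the group shares.
For fixed $L$, taking limits in the order listed, we obtain:
\[
\begin{array}{ll}
  P=\tfrac12,\ b=0,\ a\to\infty: & 2aM\to\be_1\be_1\tr,\\[2pt]
  b\to\infty,\ P\downarrow1,\ a\to\infty: & aM\to(\be_2-\be_1)\be_2\tr,\\[2pt]
  b\to\infty,\ P\downarrow2,\ a\to\infty: & aM\to I-\boldsymbol\sigma'\one\tr,\quad\boldsymbol\sigma'\propto(2,L,0),\\[2pt]
  P=3,\ b\to\infty,\ a\to0: & M\to(I-\boldsymbol\sigma''\one\tr)/\lambda,\quad\boldsymbol\sigma''\propto(3,2L,L^2),\\[2pt]
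  P=3,\ b=0,\ a\to0: & M\to I/\lambda.
\end{array}
\]
As $L\to\infty$, the share vectors satisfy $\boldsymbol\sigma'\to\be_2$ and $\boldsymbol\sigma''\to\be_3$.
The sum of the five limits with weights $1,1,1,44,1$ then tends to
\[
  \frac1\lambda\begin{pmatrix}2\lambda+45&-\lambda&0\\-\lambda&\lambda+45&-\lambda\\-44&-44&\lambda+1\end{pmatrix}.
\]
Its determinant is
\[
  \lambda^{-3}(\lambda^3+4\lambda^2+180\lambda+2025)=\lambda^{-3}(\lambda+9)(\lambda^2-5\lambda+225),
\]
which has two zeros with real part $5/2$.
By Hurwitz's theorem on limits of holomorphic functions, a zero in the right half-plane persists for some finite $L$.
For this $L$, it persists for five markets with finite admissible parameters and positive rational weights.
Clear denominators, and include each market as many times as its integer weight.
In the resulting game the linearization has an eigenvalue with positive real part, so the NE is unstable.
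\end{proof}

\section{The Problem of Multiple Equilibria}
\label{sec:multiple}

We finish by showing that the hypotheses of Theorem~\ref{thm:unique} are needed.
In both constructions we choose two profiles first and then fit the costs to them.
The first construction shows that cases (c) and (d) are sharp, even at equal capacity.

\begin{theorem}
\label{thm:sharp}
For all $n\ge3$, $m\ge3$ and $\rho>3/2$, there is a game with at least two NE
that has equal capacities, strictly concave revenues, curvature at most $\rho$ in every market,
and firm-specific separable convex quadratic costs.
\end{theorem}

\begin{proof}
We may assume $\rho<2$. First let $n=m=3$.
Choose $\kappa\in(1/2,\rho-1)$ and $q\in(1,\kappa/(1-\kappa))$.
For small $h>0$, let the common capacity be $k=q(1+\kappa h)$.
With firms as rows and markets as columns, put
\begin{align*}
  \bS&=\begin{pmatrix}0&0&k\\0&k&0\\1&q(1-\kappa)h&k-1-q(1-\kappa)h\end{pmatrix},\\
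  \bT&=\begin{pmatrix}(1-\kappa)h&0&k-(1-\kappa)h\\0&q&q\kappa h\\1+\kappa h&0&k-1-\kappa h\end{pmatrix}.
\end{align*}
Market 1 grows from $1$ to $1+h$, market 2 shrinks from $q(1+h)$ to $q$, and market 3 grows by $z_3=(q-1)h$.
In market 3 we have $z_{13}<0<z_{23}$ and $z_{33}=-(\kappa-q(1-\kappa))h<0$.

Let $p_1(0)=0$ and $a_1(s)=\min\{1,s^{-\rho}\}$. Expanding at $h=0$,
\begin{align*}
  \alpha&:=r_1(1+\kappa h,1+h)-r_1(1,1)=(\rho-1-\kappa)h+o(h),\\
  \beta&:=r_1(0,1)-r_1((1-\kappa)h,1+h)=(2-\kappa)h+o(h).
\end{align*}
Both are positive for small $h$.
Let $p_2(s)=(\alpha/\beta)\,p_1(s/q)$, so that $r_2(v,s)=(\alpha/\beta)\,r_1(v/q,s/q)$.
With $(\delta_1,\delta_2,\delta_3)=(-\beta,-\alpha^2/\beta,\alpha)$, we then have
\[
  \Delta r_{11}=\delta_1,\qquad\Delta r_{22}=\delta_2,\qquad\Delta r_{31}=\Delta r_{32}=\delta_3.
\]

Let $p_3(0)=0$. Let $a_3$ equal $\varepsilon$ up to $s_3$, equal $2\varepsilon$ from $t_3$ on, and be affine in between. Then
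\[
  \Delta r_{l3}=-\varepsilon\big(\tfrac32z_3+z_{l3}+t_{l3}\big).
\]
Fix $\varepsilon>0$, independent of $h$, with
\[
  \varepsilon\big(\tfrac32(q-1)+2q\kappa\big)<\frac{(\rho-1-\kappa)^2}{2-\kappa}.
\]
Then $\Delta r_{23}>\delta_2$ for small $h$.
As $h\to0$, we have $\Delta r_{13}\to-\varepsilon q$ and $\Delta r_{33}\to-\varepsilon(q-1)$, while $\delta_1,\delta_3\to0$.
So for small $h$ we also have $\Delta r_{13}<\delta_1$ and $\Delta r_{33}<\delta_3$.

It follows that $\gamma_{lw}=(\Delta r_{lw}-\delta_l)/z_{lw}\ge0$ whenever $z_{lw}\ne0$.
For these pairs, define a convex quadratic cost by
\[
  c_{lw}'(v)=r_w(s_{lw},s_w)+\gamma_{lw}(v-s_{lw}).
\]
Then $F_{lw}(\bS)=0$ and $F_{lw}(\bT)=\delta_l$.
The remaining pairs $(l,w)=(1,2)$ and $(2,1)$ carry no allocation in either profile. Give them a steep linear cost.
Now \eqref{eq:kkt} holds at $\bS$ with multipliers $0$, and at $\bT$ with multipliers $\delta_l$.
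In each market $s^\rho a_w(s)$ is positive and non-decreasing.
Since $\rho<2$, each revenue is strictly concave.

For larger $m$, add copies of market 1 with steep linear costs for all firms.
For larger $n$, add firms that place their whole capacity in market 3 in both profiles,
with no cost there and steep linear costs elsewhere.
Their allocations are counted in $s_3$ and $t_3$, and the formulas above are unchanged.
\end{proof}

At equal capacity, uniqueness holds for a common cost that is not separable \cite{Zhang2020}.
The second construction shows that any difference in capacity destroys this.

\begin{proposition}
\label{prop:nonsep}
For any $k_1\ne k_2$, there is a game with two firms of these capacities, three markets, concave prices,
and a common smooth strongly convex cost, that has at least two NE.
\end{proposition}

\begin{proof}
Choose the unit of quantity so that $k_1,k_2\ge13$.
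Let $a_1(s)=a_2(s)=\max\{1,s-11\}$, and let $p_3$ be constant. Put
\begin{align*}
  \bs_1&=(12,0,k_1-12),&\bt_1&=(11,2,k_1-13),\\
  \bs_2&=(0,12,k_2-12),&\bt_2&=(2,11,k_2-13).
\end{align*}
Then $\bz_1=(-1,2,-1)$ and $\Delta\mathbf{r}_1=(-23/2,-11/2,0)$.
For firm 2 the first two coordinates are exchanged.
So $\bz_l\cdot\Delta\mathbf{r}_l=1/2$ for both firms.
The matrix
\[
  A_l=2\,\Delta\mathbf{r}_l\Delta\mathbf{r}_l\tr+I-\bz_l\bz_l\tr/\|\bz_l\|^2
\]
is positive definite and maps $\bz_l$ to $\Delta\mathbf{r}_l$.
Hence some quadratic $Q_l$ with Hessian $A_l$ has gradient equal to firm $l$'s marginal revenue vector
both at $\bs_l$ (in $\bS$) and at $\bt_l$ (in $\bT$).

Take a smooth $\chi:\mathbb{R}\to[0,1]$ with $\chi(k_1)=1$ and $\chi(k_2)=0$, and define
\[
  c(\bv)=\chi(\bv(E))\,Q_1(\bv)+\big(1-\chi(\bv(E))\big)Q_2(\bv)+\Lambda\,\bv(E)^2.
\]
On the compact set $\{\bv\ge0:\bv(E)\le K\}$, the first two terms have a bounded Hessian
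that is uniformly positive definite on $\one^\perp$.
So $c$ is strongly convex on this set for large $\Lambda$.
On $S_l$, the cost $c$ differs from $Q_l$ by a constant. Thus \eqref{eq:vi} holds at both $\bS$ and $\bT$.
\end{proof}

Equal capacity therefore plays two different roles.
For uniqueness it is unnecessary once the common cost is separable:
a second equilibrium would need two different firms to dominate markets, and a common cost does not permit this.
For learning it matters.
Identical firms are drawn together and then climb a potential,
whereas firms of different sizes may drift away from the only equilibrium that the game has.

\begin{thebibliography}{99}

\bibitem{Alsabah2021}
Alsabah, H., Bernard, B., Capponi, A., Iyengar, G., Sethuraman, J., 2021.
Multiregional oligopoly with capacity constraints. Management Science 67, 4789--4808.

\bibitem{Arrow1960}
Arrow, K.J., Hurwicz, L., 1960.
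Stability of the gradient process in $n$-person games.
Journal of the Society for Industrial and Applied Mathematics 8, 280--294.

\bibitem{Bimpikis2019}
Bimpikis, K., Ehsani, S., \.Ilk{\i}l{\i}\c{c}, R., 2019.
Cournot competition in networked markets. Management Science 65, 2467--2481.

\bibitem{Bulow1985}
Bulow, J.I., Geanakoplos, J.D., Klemperer, P.D., 1985.
Multimarket oligopoly: strategic substitutes and complements. Journal of Political Economy 93, 488--511.

\bibitem{Caldentey2024}
Caldentey, R., Haugh, M.B., 2024.
Multimarket Cournot equilibria with heterogeneous resource-constrained firms. Operations Research 72, 940--956.

\bibitem{Cornes2005}
Cornes, R., Hartley, R., 2005.
Asymmetric contests with general technologies. Economic Theory 26, 923--946.

\bibitem{Cornet1983}
Cornet, B., 1983.
Existence of slow solutions for a class of differential inclusions.
Journal of Mathematical Analysis and Applications 96, 130--147.

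\bibitem{Fujishige2005}
Fujishige, S., 2005. Submodular Functions and Optimization, 2nd ed. Elsevier.

\bibitem{Ghosh2026}
Ghosh, A., 2026. Continuous best-response dynamics in concave games. arXiv:2612.39751.

\bibitem{Hajiaghayi2026}
Hajiaghayi, M., Mahdavi, M., 2026.
Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931.

\bibitem{Harks2026a}
Harks, T., 2026.
Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684.

\bibitem{Harks2026b}
Harks, T., 2026.
Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. arXiv:2611.25757.

\bibitem{Laye2008}
Laye, J., Laye, M., 2008.
Uniqueness and characterization of capacity constrained Cournot--Nash equilibrium.
Operations Research Letters 36, 168--172.

\bibitem{vonMouche2015}
von Mouche, P., Quartieri, F., 2015.
Cournot equilibrium uniqueness in case of concave industry revenue: a simple proof.
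Economics Bulletin 35, 1299--1305.

\bibitem{Murphy1982}
Murphy, F.H., Sherali, H.D., Soyster, A.L., 1982.
A mathematical programming approach for determining oligopolistic market equilibrium.
Mathematical Programming 24, 92--106.

\bibitem{Orda1993}
Orda, A., Rom, R., Shimkin, N., 1993.
Competitive routing in multiuser communication networks. IEEE/ACM Transactions on Networking 1, 510--521.

\bibitem{Rosen1965}
Rosen, J.B., 1965.
Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica 33, 520--534.

\bibitem{Zhang2020}
Zhang, R., Ghanem, R., 2020. Multi-market oligopoly of equal capacity. arXiv:2012.06742.

\end{thebibliography}

\end{document}
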